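\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\Ev}{\mathbf{E}}
\newcommand{\Pv}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\left\langle #1 \right\rangle}

\parskip=\medskipamount
\begin{document}

\begin{center}
{\Large\bf Bagging With and Without Replacement:\\[2mm]
Equivalence up to von Mises Order $N^{3/7}$}\\[5mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A statistic of $N$ observations can be bagged by averaging over
bootstrap samples or over half-samples drawn without replacement.  The
two procedures are known to agree to second order for U-statistics of
fixed order, and it has been suggested that their equivalence is
universal.

We determine how far it extends in terms of the length of the von Mises
expansion.  Over all data sets and all functionals with values in
$[0,1]$ whose expansion stops at order $d\ge3$, the largest difference
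between the two bagged values is, up to constant factors,
$\min\{d^5/N^2,\ d^{7/2}/N^{3/2},\ 1\}$.  It tends to 0 for
$d\ll N^{3/7}$ and to 1 for $d\gg N^{3/7}$.  Bagging can change a
functional by a constant already at order $N^{1/3}$, so the equivalence
lasts far beyond the range in which bagging is a small perturbation.  The
reason is that, below order $N^{3/7}$, every exchangeable resampling
scheme with light-tailed weights acts as a Gaussian smoother whose
bandwidth depends only on the variance of the weights.
\end{abstract}

\section{Notations, Definitions and Assumptions for Comparing Resampling Schemes}

Let $\theta(G)$ be a real-valued functional of the probability measures
$G$ on an infinite standard Borel space.  Let $x_1,\ldots,x_N$ be data
with empirical measure $F_N$.  The data are fixed and arbitrary.  Bagging
(Breiman 1996) can be carried out with replacement or without:
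\[
\theta^B_M(F)=\Ev_F\,\theta\Big(\frac1M\sum_{l=1}^M\delta_{X_l}\Big),
\qquad
\theta^S_m(F_N)=\binom Nm^{-1}\sum_{|I|=m}
   \theta\Big(\frac1m\sum_{i\in I}\delta_{x_i}\Big).
\]
Here the $X_l$ are i.i.d.\ from $F$, which in practice is $F_N$, and $I$
runs over subsets of $\{1,\ldots,N\}$.  We call the sizes {\em matched}
if $M$ is an integer nearest to $mN/(N-m)$, so that
$1/M\approx1/m-1/N$.  The ordinary bootstrap is matched with
half-sampling.

The similarity of bootstrap and half-sample bagging was noted by Friedman
and Hall (2007); see also B\"uhlmann and Yu (2002).  Buja and Stuetzle
(2006) found the general matching rule.  They showed that it gives the
same variance and squared bias to order $N^{-2}$ for U-statistics of fixed
order.  They saw the same behavior in simulations with trees and
remarked that the equivalence ``seems to be universal''.  Some
restriction is needed, since the indicator that a resample contains a tie
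separates the two schemes.  The question is how much smoothness suffices.

A scale of smoothness is provided by Buja and Stuetzle (2016).  They
proved that the von Mises expansion of a bagged functional is finite, and
they proposed the length of the expansion as a measure of roughness.  They
also pointed out that their framework cannot tell the two modes of
sampling apart.  We use their scale to settle the comparison.

Say that $\theta$ has {\em order} $d$ if
$\theta(G)=\int\kappa\,dG^{\otimes d}$ for some bounded measurable kernel
$\kappa$.  Its von Mises expansion then has at most $d+1$ terms.  The
formula also defines $\theta$ at signed measures of total mass one.  Let
$\Theta_d$ be the class of functionals of order $d$ with
$0\le\theta(G)\le1$ for all probability measures $G$.  For matched sizes
put
\[
\Delta(d,m,N)=\sup_{\theta\in\Theta_d}\ \sup_{x_1,\ldots,x_N}
   \big|\theta^B_M(F_N)-\theta^S_m(F_N)\big| .
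\]
We will show that, for $d\ge3$ and $m/N$ bounded away from 0 and 1,
\begin{equation}\label{main}
\Delta(d,m,N)\ \asymp\
\min\Big\{\frac{d^5}{N^2},\ \frac{d^{7/2}}{N^{3/2}},\ 1\Big\}.
\end{equation}
The precise statement is Theorem 3.  There are three ranges.  For
$d\ll N^{1/3}$ neither kind of bagging changes $\theta$ appreciably.  For
$N^{1/3}\ll d\ll N^{3/7}$ both can change it by a constant, and they
change it in the same way.  For $d\gg N^{3/7}$ one can return nearly 0
while the other returns nearly 1.

Only the values of $\theta$ are restricted.  Its kernel may be
exponentially large in $d$, so estimates based on the size of the kernel
do not get past logarithmic orders.  The invariance principle of Mossel,
O'Donnell and Oleszkiewicz (2010) also has constants exponential in the
degree, and it concerns multilinear polynomials.  The theory of the
exchangeable bootstrap (Pr{\ae}stgaard and Wellner 1993) shows that only
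the variance of the weights matters, but for first order limits of fixed
functionals.

The exponents have relatives in quantum computing.  Finding a collision
of a random function with $N$ values takes about $N^{1/3}$ queries.  The
polynomial method behind this fact (Aaronson and Shi 2004, Zhandry 2012)
essentially contains the first of our three ranges, and it suggested the
starting point of Section 4.  Finding a triple collision takes about
$N^{3/7}$ queries (Liu and Zhandry 2019; see also Hosoyamada et al.\
2019).  Our example in Section 7 imitates their algorithm.  Liu and
Zhandry's proof of optimality, like the related one of Belovs (2026),
works with the state of a quantum algorithm.  A bounded polynomial need
not come from such an algorithm, and our upper bound uses a different,
complex-analytic argument.

The letters $C$ and $c$ denote positive constants that may change from
line to line.  They are absolute unless a dependence is announced.  We
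write
\[
\eps(d,v)=\min\{d^5v^2,\ d^{7/2}v^{3/2}\}.
\]

\section{Preliminaries 1: The Diagonal Terms of a von Mises Expansion}

Fix $\theta\in\Theta_d$ and a probability measure $F$.  The influence
functions $\psi_k$ of $\theta$ at $F$ are the symmetric functions
determined by
\[
\theta\Big(F+\sum_l h_l(\delta_{x_l}-F)\Big)
=\sum_{k=0}^d\frac1{k!}\sum_{l_1,\ldots,l_k}
   h_{l_1}\cdots h_{l_k}\,\psi_k(x_{l_1},\ldots,x_{l_k}).
\]
They have $F$-mean zero in each argument, and $\psi_k=0$ for $k>d$.  If
the points are drawn from $F$, a term has mean zero unless each of its
arguments is repeated.  We need a notation for these diagonal terms.

Let $K_2,K_3,\ldots$ be commuting indeterminates.  Put $\br{1}=\theta(F)$
and
\[
\br{K_{j_1}\cdots K_{j_r}}
=\Ev_F\,\psi_{j_1+\cdots+j_r}
 (\underbrace{X_1,\ldots,X_1}_{j_1},\ldots,
  \underbrace{X_r,\ldots,X_r}_{j_r}).
\]
The bracket vanishes when $j_1+\cdots+j_r>d$.  It therefore extends
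linearly to all formal power series in the $K_j$ with complex
coefficients.  With
\[
A(h)=\sum_{j\ge2}\frac{h^j}{j!}\,K_j ,
\]
sorting the expansion by the multiplicities of the arguments gives
\begin{equation}\label{basic}
\Ev_F\,\theta\Big(F+\sum_{l=1}^n h_l(\delta_{X_l}-F)\Big)
=\Big\langle\prod_{l=1}^n\big(1+A(h_l)\big)\Big\rangle .
\end{equation}
In particular $\theta^B_M(F)=\br{(1+A(1/M))^M}$.  If $h_l\ge0$ and
$\sum h_l\le1$, the argument of $\theta$ is a probability measure.
Writing $A=(1+A)-1$, we obtain
\begin{equation}\label{atoms}
|\br{A(h_1)\cdots A(h_i)}|\le2^i
\qquad\text{if } h_l\ge0,\ \ \textstyle\sum_l h_l\le1 .
\end{equation}

We define the {\em Gaussian smoothing} of $\theta$ with variance $v$ by
\[
\theta^\Gamma_v(F)=\br{e^{vK_2/2}} .
\]
To explain the name, take $F=F_N$ and let $\partial_i$ be the derivative
in the direction $\delta_{x_i}-F_N$.  These operators commute and sum to
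zero.  For any series $Y$ we have
\begin{equation}\label{oper}
\br{Y}=(Y\theta)(F_N)\qquad\text{under the substitution}\quad
K_j=\frac1N\sum_{i=1}^N\partial_i^{\,j}.
\end{equation}
By Taylor's formula, with independent standard normal $Z_i$,
\[
\theta^\Gamma_v(F_N)=\Ev\,\theta\Big(F_N+\sqrt{v/N}\,
    \sum_{i=1}^N Z_i(\delta_{x_i}-F_N)\Big).
\]
The measure on the right can have negative masses, so even the
boundedness of $\theta^\Gamma_v$ requires proof.

\section{Preliminaries 2: Three Facts about Bounded Polynomials}

All polynomials here may have complex coefficients.  We write $[z^i]p$
for the coefficient of $z^i$ in $p$.

\noindent{\bf Fact 1:} {\em If $p$ has degree at most $n$ and $|p|\le1$
on $[0,b]$, then for complex $z$ and $i\ge1$,}
\[
|p(z)|\le\exp\big(2n\sqrt{|z|/b}\,\big),\qquad
\big|[z^i]p\big|\le\Big(\frac{e^2n^2}{b\,i^2}\Big)^i .
\]
Bernstein's classical growth inequality says that $|p(z)|\le e^{ns}$,
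where $s\ge0$ and $\cosh s=(|z|+|z-b|)/b$.  Since
$1+s^2/2\le\cosh s\le1+2|z|/b$, the first bound follows.  The second is
Cauchy's estimate on the circle $|z|=bi^2/n^2$.

The next fact lets a growth rate take the place of the degree.

\noindent{\bf Fact 2:} {\em If $|p|\le1$ on $[0,1]$ and
$|p(z)|\le e^{B(1+|z|)}$ for all complex $z$, where $B\ge1$, then
$|p(z)|\le7\exp(36B^2|z|)$ for all complex $z$.}

This is clear for $|z|\ge1$.  For $|z|\le1$, truncate $p$ at degree
$n=\lceil5B\rceil\le6B$.  Cauchy's estimate on $|z|=2$ bounds the error
by $e^{3B}2^{-n}\le1$.  The truncation is thus bounded by 2 on $[0,1]$,
and Fact 1 gives
$|p(z)|\le1+2e^{2n\sqrt{|z|}}\le1+2e^{1+n^2|z|}$.

The last fact concerns polynomials in the moments
$\mu_j=\int y^j\,d\pi(y)$ of a probability measure $\pi$.  The
{\em weight} of a monomial $\prod\mu_j^{k_j}$ is $\sum jk_j$.

\noindent{\bf Fact 3:} {\em Let $l\ge1$ and let all monomials of
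$P(\mu_1,\ldots,\mu_l)$ have weight at most $l$.  If $|P|\le1$ at the
moments of every probability measure on $[1,2]$, then every coefficient
of $P$ has modulus at most $C^l$.}

To see this, pass to $\tau_j=\int T_j(2y-3)\,d\pi(y)$, where $T_j$ is the
Chebyshev polynomial.  This change of variables is affine and triangular,
so $P(\mu)=Q(\tau)$ with $Q$ again of weight at most $l$.  Every real
$\tau$ with $|\tau_j|\le3^{-j}$ occurs: let $2y-3=\cos\alpha$, where the
angle $\alpha$ has density proportional to
$1+2\sum_j\tau_j\cos j\alpha$.

Now substitute $\tau_j=3^{-j}(z_j+z_j^{-1})/2$.  We obtain a Laurent
polynomial bounded by 1 on the torus $|z_j|=1$, so its coefficients are
bounded by 1.  Its exponents satisfy $\sum j|n_j|\le l$, and the number
of such exponents is at most
$2^l\prod_j(1+2^{-j})/(1-2^{-j})\le C^l$.  For complex $\mu_j$ with
$|\mu_j|\le1$, the Chebyshev recursion gives $|\tau_j|\le11^j$, and we can
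choose $z_j$ with $1\le|z_j|\le67^j$.  Hence $|P|\le C^l$ on the unit
polydisc, and Cauchy's estimate completes the argument.

\section{A Warm-Up: Resampling with Poisson Weights}

We first study an auxiliary scheme in which the variance $v$ and the
size $t$ of an individual weight can be varied separately.  For a
probability measure $\pi$ on $[1,2]$ with moments $\mu_j$, put
\[
R(t)=\int\frac{A(ty)}{(ty)^2}\,d\pi(y)
    =\frac{K_2}2+\sum_{j\ge1}\frac{t^j\mu_j}{(j+2)!}\,K_{j+2},
\qquad
\Psi(v,t)=\br{e^{vR(t)}} .
\]
Then $\Psi$ is a polynomial in $(v,t)$ of total degree at most $d$, and
$\Psi(v,0)=\theta^\Gamma_v(F)$.  All estimates below are uniform in
$\pi$.

\noindent{\em A bound on a triangle.}  We claim that
\begin{equation}\label{triangle}
|\Psi(v,t)|\le2\qquad\text{for}\quad 0\le6v\le t\le\frac1{6d}.
\end{equation}
By continuity we may assume $t>0$.  Let $y_l$ be the points of a Poisson
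process with intensity $v(ty)^{-2}d\pi(y)$.  Put $h_l=ty_l$ and
$U=\sum h_l$.  The exponential formula
$\Ev\prod(1+A(h_l))=e^{vR(t)}$ holds coefficient by coefficient.  By
(\ref{basic}), therefore, $\Psi(v,t)=\Ev\,\theta((1-U)F+UG)$ for a random
probability measure $G$.

The integrand is bounded by 1 if $U\le1$.  If $U>1$, Fact 1 bounds it by
$e^{2d\sqrt U}\le e^{3dU-d}$.  We have $\Ev U\le v/t\le1/6$.  Also
$3dh_l\le1$, so that $e^{3dh_l}-1\le6dh_l$.  Hence
$\Ev e^{3dU}\le e^{6d\,\Ev U}\le e^d$, which proves (\ref{triangle}).

\noindent{\em The coefficients of $v$.}  Write
$\Psi(v,t)=\sum_i b_i(t)v^i$, where $b_i(t)=\br{R(t)^i}/i!$.  We next
show that
\begin{equation}\label{bi}
|b_i(t)|\le\Big(\frac{Cd^3}{i^2}\Big)^i
\qquad\text{for}\quad1\le i\le d,\quad0\le t\le\frac1{2i}.
\end{equation}
If $t\ge1/(6d)$, then (\ref{atoms}) gives
$|b_i(t)|\le2^it^{-2i}/i!\le(Cd^2/i)^i$, which suffices because
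$i\le d$.

Let now $0<t<1/(6d)$, and let $\Psi_j$ be the homogeneous part of $\Psi$
of degree $j\ge1$.  For $0\le a\le1/6$, the polynomial
$s\mapsto\Psi(as,s)$ is bounded by 2 on $[0,1/(6d)]$.  Fact 1 yields
$|\Psi_j(a,1)|\le2(6e^2d^3/j^2)^j$.  With $J=10\sqrt{d^3t}$ this implies
\[
|\Psi_j(v,t)|\le2^{1-j}(J/j)^{2j}\qquad\text{for}\quad0\le v\le t/6 .
\]
Consequently $\Psi-\sum_{j>J}\Psi_j$ is bounded by 4 on this interval,
and its degree in $v$ is at most $J$.  Apply Fact 1 in the variable $v$
to this polynomial, and separately to each $\Psi_j$ with $j>J$.  Only
those with $j\ge i$ contain $v^i$, so
\[
|b_i(t)|\le4\Big(\frac{6e^2J^2}{t\,i^2}\Big)^i
+\sum_{j>J,\ j\ge i}2^{1-j}\Big(\frac Jj\Big)^{2j}
   \Big(\frac{6e^2j^2}{t\,i^2}\Big)^i
\le6\Big(\frac{6e^2J^2}{t\,i^2}\Big)^i .
\]
Since $J^2/t=100d^3$, this proves (\ref{bi}).

\noindent{\em Growth at complex arguments.}  Each $b_i$ has degree at
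most $d$.  By Fact 1, the bound (\ref{bi}) extends to all complex $t$ at
the cost of a factor $\exp(2d\sqrt{2i|t|})\le\exp(2i+d^2|t|)$.  Summing
over $i$ with the help of $i^{-2i}\le4^i/(2i)!$, we arrive at
\begin{equation}\label{growth}
|\Psi(v,t)|\le\exp\big(C\sqrt{d^3|v|}+d^2|t|\big)
\qquad\text{for all complex } v,t .
\end{equation}

Bagging corresponds to $v$ and $t$ of size $1/N$.  There the right side
of (\ref{growth}) is bounded only if $d=O(N^{1/3})$.  To go further we
combine (\ref{growth}) with (\ref{triangle}) once more.

\section{The Diagonal Terms after Gaussian Smoothing}

Let $c_0\le1$ be a small absolute constant.  Assume for now that either
$v=d^{-3}$, or $v>d^{-3}$ and $d^7v^3\le c_0$.  Put
$D=\sqrt{d^3v}\ge1$.  Our first goal is
\begin{equation}\label{recentered}
|\Psi(v+u,t)|\le C\exp\big(Cd^3|u|+CDd^2|t|\big)
\qquad\text{for all complex } u,t .
\end{equation}
The gain over (\ref{growth}) is that the factor $e^{CD}$ is gone.

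For $v=d^{-3}$ this follows directly from (\ref{growth}).  In the other
case put $H=D/d^2=\sqrt{v/d}$.  Since $dv\le d^2v\le c_0^{1/3}$, a small
$c_0$ ensures $12v+H\le1/(6d)$.  By (\ref{triangle}), $|\Psi|\le2$ on the
rectangle
\[
[v,\,2v]\times[12v,\,12v+H].
\]
Fix $t$ in the second interval, so that $d^2t\le13D$.  The polynomial
$z\mapsto\Psi(v+vz,t)$ is bounded by 2 on $[0,1]$, and by
$e^{CD(1+|z|)}$ everywhere.  Fact 2 and $D^2/v=d^3$ give
\[
|\Psi(v+u,t)|\le Ce^{Cd^3|u|}
\qquad\text{for complex } u \text{ and } 12v\le t\le12v+H .
\]
Next fix a complex $u$ and consider $z\mapsto\Psi(v+u,12v+Hz)$.  We have
just bounded it by $Ce^{Cd^3|u|}$ on $[0,1]$.  By (\ref{growth}) and
$\sqrt{d^3|v+u|}\le D+d^3|u|$, it is bounded everywhere by
$e^{Cd^3|u|}e^{CD(1+|z|)}$.  Dividing by $Ce^{Cd^3|u|}$ and using Fact 2
again, with $D^2/H=Dd^2$, we get for all complex $t$
\[
|\Psi(v+u,t)|\le C\exp\big(Cd^3|u|+CDd^2|t-12v|\big).
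\]
Finally $Dd^2v=(d^7v^3)^{1/2}\le1$, and (\ref{recentered}) follows.  This
last step extrapolates from actual resampling schemes, with $t\ge12v$, to
the Gaussian at $t=0$.  It is the source of the exponent $3/7$.

We now isolate the individual diagonal terms.  For $l\ge1$, Cauchy's
estimate on $|t|=l/(Dd^2)$ gives
\[
\big|[t^l]\Psi(v+u,t)\big|\le Ce^{Cd^3|u|}\,(CDd^2/l)^l .
\]
Write $K^k=\prod_{j\ge1}K_{j+2}^{k_j}$ and $|k|=\sum k_j$.  The same
coefficient equals
\[
\sum_{k:\ \sum jk_j=l}\ \br{K^ke^{(v+u)K_2/2}}\,
\prod_j\frac1{k_j!}\Big(\frac{(v+u)\,\mu_j}{(j+2)!}\Big)^{k_j}.
\]
The bound holds for every $\pi$, so Fact 3 applies to this polynomial in
the moments.  Moreover $\prod_jk_j!\,((j+2)!)^{k_j}\le6^l\,l!$, because
$(j+2)!\le6^jj!$ and $l!/\prod_jk_j!\,(j!)^{k_j}$ counts set partitions.
Therefore
\[
|v+u|^{|k|}\,\Big|\br{K^ke^{(v+u)K_2/2}}\Big|
\le Ce^{Cd^3|u|}\,(CDd^2)^l .
\]
By (\ref{recentered}) this is also true for $l=0$.

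Factors $K_2$ are produced by differentiating $i\ge1$ times at $u=0$.  We
use Cauchy's estimate on the circle of radius $i/(2d^3)$ if $i\le d^3v$,
and of radius $2i/d^3$ otherwise.  On either circle $|v+u|\ge v/2$.  As
$|k|\le l$, we find, for all $i\ge0$,
\[
\Big|\br{K_2^iK^ke^{vK_2/2}}\Big|
\le C\,(Cd^3)^i\,v^{-|k|}\,(CDd^2)^l .
\]
It remains to treat $0\le v<\bar v=d^{-3}$.  Write
$e^{vK_2/2}=e^{(v-\bar v)K_2/2}e^{\bar vK_2/2}$ and expand the first
factor.  The bound at $\bar v$ then carries over to $v$ with the loss of
a constant factor.  We have proved the following.

\medskip\noindent{\bf Theorem 1:} {\em There are positive absolute
constants $c_0,C_0,C_1$ with this property.  Let $v\ge0$ and
$d^7v^3\le c_0$.  Put $\bar v=\max(v,d^{-3})$ and
\[
\beta_2=C_1d^3,\qquad
\beta_j=\bar v^{-1}\big(C_1d^{7/2}\bar v^{1/2}\big)^{j-2}\quad(j\ge3).
\]
Then for every $\theta\in\Theta_d$, every $F$, and all $r\ge0$ and
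$j_1,\ldots,j_r\ge2$,}
\[
\Big|\br{K_{j_1}\cdots K_{j_r}\,e^{vK_2/2}}\Big|
\le C_0\,\beta_{j_1}\cdots\beta_{j_r}.
\]

\section{Bagging as Gaussian Smoothing}

In this section $v>0$ and $d^7v^3$ is sufficiently small.  For a series
$Y$ in the $K_j$, let $\|Y\|$ be obtained by replacing each coefficient
by its modulus and each $K_j$ by $\beta_j$.  This norm is
submultiplicative, and Theorem 1 implies
\begin{equation}\label{norm}
\Big|\br{Ye^{vK_2/2}}-\theta^\Gamma_v(F)\Big|\le C_0\|Y-1\| .
\end{equation}
For instance, for any $v'\ge0$,
\begin{equation}\label{lip}
|\theta^\Gamma_{v'}(F)-\theta^\Gamma_v(F)|
\le C_0\big(e^{C_1d^3|v'-v|}-1\big).
\end{equation}
Abbreviate $\eps=\eps(d,v)$, $\lambda=d^3v$ and
$\gamma=\max(d^2v,\,d^{7/2}v^{3/2})$.  From the definitions,
\begin{equation}\label{sizes}
\begin{gathered}
v\beta_2=C_1\lambda,\qquad
v^{j-1}\beta_j=C_1\eps\,(C_1\gamma)^{j-3}\quad(j\ge3),\\
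\eps\le\lambda,\qquad v\lambda(1+\lambda)\le2\eps .
\end{gathered}
\end{equation}
The quantities $\eps$, $\gamma$ and $dv(1+\lambda)^2$ are all at most
$4(d^7v^3)^{1/3}$, hence small.  The quantity $\lambda$ may be large.

\noindent{\em Sampling with replacement.}  Let $v=1/M$ and $A=A(v)$.  By
(\ref{sizes}),
\[
\|MA-vK_2/2\|\le C\eps,\qquad \|A\|\le Cv\lambda\le1/2 .
\]
It follows that
$\|M\log(1+A)-MA\|\le M\|A\|^2\le Cv\lambda^2\le C\eps$.  Thus
$(1+A)^M=e^Ye^{vK_2/2}$ with $\|Y\|\le C\eps$, and (\ref{norm}) gives
$|\theta^B_M(F)-\theta^\Gamma_v(F)|\le C\eps$.

\noindent{\em Permuted weights.}  Sampling without replacement assigns a
fixed list of weights to the data in random order.  We treat a general
list $w_1,\ldots,w_N\ge0$ with sum 1, and average over permutations
$\sigma$:
\[
\theta^W(F_N)=\frac1{N!}\sum_\sigma
   \theta\Big(\sum_iw_{\sigma(i)}\delta_{x_i}\Big).
\]
The {\em variance} of the list is $v=\sum_a(w_a-1/N)^2$.  Put
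$\xi_a=(w_a-1/N)/v$ and $q=1/(Nv)$, so that the $\xi_a$ have average 0
and mean square $q$.  For $L\ge1$ we call the list {\em $L$-regular} if
\[
q\le L\qquad\text{and}\qquad v\sum_a\xi_a^2\,e^{|\xi_a|/L}\le L .
\]
Assume this, and allow the constants in the rest of the section to depend
on $L$.  With $t_i=v\partial_i$, Taylor's formula says that
$\theta^W(F_N)=(T\theta)(F_N)$, where
\[
T=\frac1{N!}\sum_\sigma\prod_{i=1}^N e^{\xi_{\sigma(i)}t_i}.
\]
We need to express $T$ through the $K_j$.

For a power series $f=\sum f_jt^j$ in one variable, let
$|f|=\sum|f_j|\rho^j$ with $\rho=1/(2L)$.  If $f_0=0$, put
\[
\Sigma f=N\sum_{j\ge2}f_jv^jK_j .
\]
Because $\sum t_i=0$, the substitution (\ref{oper}) turns $\Sigma f$ into
$\sum_if(t_i)$.  Once $C_1\gamma\le\rho$, (\ref{sizes}) shows that
\begin{equation}\label{Sigma}
\|\Sigma f-Nv^2f_2K_2\|\le\frac{C\eps}q\,|f|,\qquad
\|\Sigma f\|\le\omega|f|,\quad\text{where }\ \omega=\frac{C\lambda}q .
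\end{equation}

Let $\phi(t)=N^{-1}\sum_ae^{\xi_at}$ and
$y_a(t)=e^{\xi_at}/\phi(t)-1$.  The $y_a$ have no constant term, and
$\sum_ay_a=0$.  Regularity gives $|\phi-1|\le\rho^2Lq/2\le1/8$.  Hence
$|\log\phi|\le q$ and $|1/\phi|\le2$, and
\[
|y_a|\le2\big(\rho|\xi_a|e^{\rho|\xi_a|}+q\big),\qquad
\sum_a|y_a|^2\le C/v .
\]
Since $\log\phi$ begins with $qt^2/2$, we get from (\ref{Sigma})
\[
\Sigma\log\phi=vK_2/2+Y,\qquad\|Y\|\le C\eps .
\]
Substituting $e^{\xi_at}=\phi(t)(1+y_a(t))$ in $T$ and multiplying out,
we obtain
\begin{gather*}
T=e^{vK_2/2}\,e^Y\Big(1+\sum_{k=1}^NQ_k\Big),\\
Q_k=\frac{(N-k)!}{N!}\sum_{a_1<\cdots<a_k}V_k(y_{a_1},\ldots,y_{a_k}).
\end{gather*}
Here $V_k(g_1,\ldots,g_k)$ is the sum of
$g_1(t_{i_1})\cdots g_k(t_{i_k})$ over distinct indices.  The indicator
that the indices are distinct is the determinant of the matrix
$(1_{i_l=i_{l'}})_{l,l'}$.  We may therefore represent $V_k$ by the series
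\[
V_k(g_1,\ldots,g_k)=\sum_{\tau}\operatorname{sgn}(\tau)
\prod_{\text{cycles } Z\text{ of }\tau}\Sigma\Big(\prod_{l\in Z}g_l\Big),
\]
where $\tau$ runs over permutations of $\{1,\ldots,k\}$.  This expression
is symmetric and multilinear.  Counting permutations by their number of
cycles gives
\[
\|V_k(g_1,\ldots,g_k)\|\le\omega(\omega+1)\cdots(\omega+k-1)\prod_l|g_l| .
\]

The sum defining $Q_k$ contains cancellation, of a kind familiar from the
approximation of permanents (Bobkov 2005, Roos 2015).  Regard the $y_a$
as commuting symbols, and $V_k$ as a linear map on forms of degree $k$ in
them.  This map annihilates multiples of $\sum y_a$.  In particular
$Q_1=0$.  More generally we may replace
\[
\sum_{a_1<\cdots<a_k}y_{a_1}\cdots y_{a_k}=[z^k]\prod_a(1+zy_a)
\qquad\text{by}\qquad[z^k]\prod_a(1+zy_a)e^{-zy_a}.
\]
Taking moduli of the coefficients in $(1+x)e^{-x}$ gives
$1+\sum_{j\ge2}(j-1)x^j/j!$.  For $x\ge0$ this is at most $e^{x^2}$, as
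one sees by comparing derivatives.  Evaluating the resulting majorant at
$z=\sqrt{kv}$ shows that the new form, with moduli taken throughout, is
at most
\[
z^{-k}\exp\Big(z^2\sum_a|y_a|^2\Big)\le\Big(\frac C{kv}\Big)^{k/2}.
\]
Since $N!/(N-k)!\ge(N/e)^k$ and $1/N=qv$, we conclude that
\[
\|Q_k\|\le\omega(\omega+k)^{k-1}\Big(\frac{Cq^2v}k\Big)^{k/2}
\le\lambda(1+\lambda)^{k-1}(Ckv)^{k/2}.
\]
Terms with $k>d$ annihilate $\theta$ and can be dropped.  As
$dv(1+\lambda)^2$ is small, the others satisfy
\[
\sum_{2\le k\le\min(d,N)}\|Q_k\|
\le Cv\lambda(1+\lambda)\sum_{k\ge2}k\,2^{2-k}\le C\eps .
\]
An application of (\ref{norm}) completes the second case.  Together the
two calculations give:

\medskip\noindent{\bf Theorem 2:} {\em For each $L\ge1$ there are
$c,C>0$ such that the following holds whenever $\theta\in\Theta_d$ and
$d^7v^3\le c$.  If $v=1/M$, then for every $F$,
\[
|\theta^B_M(F)-\theta^\Gamma_v(F)|\le C\eps(d,v).
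\]
If $w$ is an $L$-regular list with variance $v$, then for all data,}
\[
|\theta^W(F_N)-\theta^\Gamma_v(F_N)|\le C\eps(d,v).
\]

Buja and Stuetzle (2016) described the resample size informally as
controlling a bandwidth.  In this range the description is literal: the
kernel is Gaussian and the bandwidth is $M^{-1/2}$.

Any exchangeable scheme is a mixture of permuted lists, so the theorem
applies to it conditionally.  Examples are the Bayesian bootstrap (Rubin
1981) and normalized independent Poisson(1) weights.  In both,
$Nv=1+O_P(N^{-1/2})$, and by the law of large numbers the list is
$L$-regular with probability tending to 1 for a fixed large $L$.  By
(\ref{lip}), both agree asymptotically with the ordinary bootstrap,
uniformly over $\Theta_d$ and over the data, when $d=o(N^{3/7})$.

\section{The Exact Range of the Equivalence}

Fix $0<\eta\le1/2$.  Constants may now depend on $\eta$.

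\noindent{\em The upper bound.}  Let $m\le(1-\eta)N$.  Subsampling has
variance $v=1/m-1/N$, and each $\xi_a$ equals 1 or $-q$, where
$q=m/(N-m)\le1/\eta$.  The list is thus $L$-regular with
$L=\max(e,1/\eta)$.  A matched $M$ satisfies $|1/M-v|\le v^2$.  If
$d^7v^3$ is small, then $d^3v^2\le\eps(d,v)$, and Theorem 2 with
(\ref{lip}) gives $\Delta\le C\eps(d,v)$.  Otherwise $\eps(d,v)\ge c$,
and the same bound follows from $\Delta\le1$.

\noindent{\em A functional that sees the difference.}  For a probability
measure $G$ write $g_x=G\{x\}$ and $p_j=\sum_xg_x^j$.  Matching the sizes
nearly equates the means of $p_2$ under the two schemes, but not those of
$p_3$.  We construct a bounded functional that is close to a large
multiple of $p_3$.

Define a polynomial $\varphi_k$ of degree $k-1$ by
\[
\varphi_k(\sin^2\alpha)=\frac{\sin^2k\alpha}{\sin^2\alpha}
=\sum_{j,l=1}^k\big(1-2\sin^2((j-l)\alpha)\big).
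\]
Using $|\sin j\alpha|\le|j\sin\alpha|$, we have for $0\le s\le1$
\[
0\le s\,\varphi_k(s)\le1,\qquad k^2(1-k^2s)\le\varphi_k(s)\le k^2 .
\]
For positive integers $n,k,r$ with $rk\le n$, let $\theta(G)$ be the
probability of success in the following experiment.
\begin{enumerate}
\item Draw $n$ points independently from $G$.  Let $S$ be the set of
  values drawn.
\item Make $r$ independent trials.  Each returns $x\in S$ with
  probability $g_x\varphi_k(G(S))$, and nothing with the remaining
  probability.  Let $S'$ be the set of points returned.
\item Declare success with probability $G(S')\,\varphi_n(G(S'))$.
\end{enumerate}
Given the draws $X_1,\ldots,X_n$, the probability of success is a
polynomial of degree at most $rk+n$ in the masses
$\int1_{x=X_i}\,dG(x)$.  Its coefficients depend only on the ties among
the draws.  Hence $\theta\in\Theta_{3n}$.

The third step gives
\[
n^2\,\Ev\, G(S')-n^4\,\Ev\, G(S')^2\le\theta(G)\le n^2\,\Ev\, G(S').
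\]
Put $b=nrk^2$.  Union bounds give $\Pv(x\in S')\le bg_x^2$ and, for
$x\ne y$, $\Pv(x,y\in S')\le b^2g_x^2g_y^2$.  Thus
\[
\Ev\, G(S')\le bp_3,\qquad \Ev\, G(S')^2\le bp_4+b^2p_3^2 .
\]
In the other direction, for $x\in S$,
\[
\Pv(x\in S'\mid S)\ge rk^2g_x\big(1-k^2G(S)-rk^2g_x\big).
\]
Also $ng_x(1-ng_x)\le\Pv(x\in S)\le ng_x$ and
$\Ev[G(S)1_{x\in S}]\le ng_x(g_x+np_2)$.  Since $n+k^2+rk^2\le3n^2$, it
follows that $\Pv(x\in S')\ge bg_x^2(1-3n^2g_x-nk^2p_2)$.  With
$\Lambda=n^2b=n^3k^2r$ we conclude that
\begin{equation}\label{sandwich}
\Lambda\big(p_3-4n^2p_4-nk^2p_2p_3-\Lambda p_3^2\big)
\le\theta(G)\le\Lambda p_3 .
\end{equation}

\noindent{\em The lower bound.}  Let $\eta\le m/N\le1-\eta$ and let the
data be distinct.  Every subsample has $p_3=m^{-2}$.  Under sampling with
replacement, the third moment of the binomial distribution gives
\[
\Ev\, p_3=\frac1{M^2}+\frac3{MN}+\frac1{N^2}+O(N^{-3})
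        =\frac1{m^2}+\frac1{MN}+O(N^{-3}).
\]
For $j=2,3,4$ we have $\Ev\, p_j\le CN^{1-j}$ and
$\operatorname{Var}p_j\le CN^{1-2j}$.  The latter holds because
increasing functions of different multinomial counts are negatively
correlated.  Consequently there is a small $a=a(\eta)\in(0,1)$ with the
following property.  If $N$ is large and
\begin{equation}\label{cond}
n^2\le aN,\qquad nk^2\le aN,\qquad\Lambda\le aN^2,
\end{equation}
then the left side of (\ref{sandwich}) is at least
$\Lambda/m^2+\Lambda/(2MN)$, both in expectation and, by Chebyshev's
inequality, with probability $1-O(1/N)$.  In particular
\[
\theta^B_M(F_N)-\theta^S_m(F_N)\ge\frac{\Lambda}{2MN}.
\]
For $d\ge3$ choose
\[
n=\min\big(\lfloor d/3\rfloor,\lfloor aN^{3/7}\rfloor\big),\qquad
k=\min\big(n,\lfloor\sqrt{aN/n}\rfloor\big),\qquad
r=\lfloor n/k\rfloor .
\]
Then $n^4k/2\le\Lambda\le n^4k\le n^{7/2}\sqrt{aN}$, and (\ref{cond})
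holds.  Moreover
\[
\Lambda/N^2\ge c\,\eps(n,1/N)\ge c\min\{1,\eps(d,1/N)\},
\]
which is the lower bound in (\ref{main}).

Suppose finally that $d/N^{3/7}\to\infty$.  The gap $\Lambda/(2MN)$ is
then bounded away from zero, and $\ell=\lfloor d/(3n)\rfloor\to\infty$.
Repeat the experiment $\ell$ times independently.  The probability that
the fraction of successes exceeds $\Lambda/m^2+\Lambda/(4MN)$ is a
functional in $\Theta_d$.  By Chebyshev's inequality its subsample
average tends to 0 and its bootstrap average tends to 1.  This
establishes our main result.

\medskip\noindent{\bf Theorem 3:} {\em Let $0<\eta\le1/2$, and let $M$
and $m$ be matched.  There are positive constants $c,C,N_0$, depending
only on $\eta$, such that
\[
\Delta(d,m,N)\le C\,\eps(d,\,1/m-1/N)
\]
for all $d\ge1$ and $1\le m\le(1-\eta)N$.  If in addition $m\ge\eta N$,
$d\ge3$ and $N\ge N_0$, then
\[
c\,\min\Big\{\frac{d^5}{N^2},\frac{d^{7/2}}{N^{3/2}},1\Big\}
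\le\Delta(d,m,N)\le
C\,\min\Big\{\frac{d^5}{N^2},\frac{d^{7/2}}{N^{3/2}},1\Big\}.
\]
For such $m$ and $N\to\infty$, we have $\Delta\to0$ if and only if
$d/N^{3/7}\to0$, and $\Delta\to1$ if $d/N^{3/7}\to\infty$.  In each lower
bound a single functional works for all data sets of $N$ distinct
points.}
\medskip

The upper bound holds for every data set.  Hence the biases, standard
deviations and root mean squared errors of the two bagged estimators
differ by at most $\Delta$ under any law for the data, including dependent
and high-dimensional ones.  The lower bound holds with probability one
for samples from any continuous distribution, so averaging over such
samples does not improve the exponent.

For $d=o(N^{3/7})$ the agreement extends from the averages to the entire
resampling distributions of $\theta$.  Indeed, a 1-Lipschitz function
$f:[0,1]\to[0,1]$ is within $\ell^{-1/2}$ of its Bernstein polynomial
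$f_\ell$, and $f_\ell\circ\theta\in\Theta_{\ell d}$.  Letting $\ell$ grow
slowly shows that the Wasserstein distance between the two distributions
tends to zero.

Two questions are not settled here.  For $m=o(N)$ we have given only an
upper bound.  And a particular rough functional, such as a tree
prediction, may obey the equivalence without being close to any
functional of order $o(N^{3/7})$.  Theorem 3 shows that a proof of this
would have to use more than the length of a von Mises expansion.

\end{document}
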